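# Understanding How Over-Parametrization Saves Samples: A case of learning a teacher neuron with one-pass SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

One-pass stochastic gradient descent (SGD) on a single student neuron needs about $d^{k-1}$ samples to learn a teacher neuron with information exponent $k\ge3$. The leap conjecture predicts the same cost for fully connected students of polynomial size with rotationally invariant initialization. We show that over-parametrization can remove this barrier. Our student is a wide tanh network whose first weight matrix is a product of $\log_2\log d+O(1)$ wide factors. Plain SGD on the square loss, run first on all parameters and then on the output layer, learns every Hermite polynomial teacher from $d\,\mathrm{polylog}(d)$ samples, each used once. The network size is a polynomial in $d$ whose degree is bounded independently of $k$. The proof follows the aggregate projection of a layer on the teacher. Sampling noise enlarges this quantity by a constant factor in the first layer, and each further layer roughly squares the gain.

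## 1 Introduction

Larger networks often train in fewer iterations. Wang and Abernethy (2021) explained this for a quadratic teacher neuron. Early in training, each student neuron moves almost as if it were alone. No single neuron needs a large projection on the teacher, because progress is governed by the *aggregate projection*, the $\ell_2$ norm of all the individual projections. Their analysis uses population gradients, so it does not concern the amount of data. Here we use their idea to ask whether over-parametrization can lower the *sample complexity* of SGD.

Consider a teacher neuron
$$y=g(\langle w_*,x\rangle),\qquad x\sim\mathcal N(0,I_d),\qquad \|w_*\|=1. \tag{1}$$
Its information exponent $k$ is the lowest positive degree in the Hermite expansion of $g$. For $k\ge3$, one-pass SGD on one student neuron needs $\tilde\Theta(d^{k-1})$ samples (Ben Arous et al., 2021). Smoothing the loss lowers this to $\tilde O(d^{k/2})$ (Damian et al., 2023), which matches the lower bound for correlational statistical queries (Damian et al., 2022). To our knowledge, the gradient methods that do better reuse samples, change the loss or the labels, or wire a learning algorithm into the network.

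Over-parametrization alone has not been expected to help. Abbe et al. (2023, Conjecture 1) consider fully connected networks with $\mathrm{poly}(d)$ edges and rotationally invariant initialization, trained by one-pass SGD on the square loss. For the teacher (1), their *leap conjecture* says that $d^{k-1}$ samples are necessary up to logarithmic factors, except for a measure-zero set of links $g$.

We study the student
$$f(x)=a^\top\tanh\big(UW_L\cdots W_1x+b\big), \tag{2}$$
which has $L$ linear layers of width $N$ and $K$ tanh neurons. The linear layers add no expressive power. We prove that, with $L=\log_2\log d+O(1)$ and polynomial widths, one-pass SGD drives the test error to zero with $d\,\mathrm{polylog}(d)$ samples. The main condition on the teacher is
$$\kappa:=\mathbb E[y^2\langle w_*,x\rangle^2]\,/\,\mathbb E[y^2]>1 .$$
The Hermite polynomial of degree $k$ has $\kappa=2k+1$. The result also covers the product $x_1\cdots x_k$ in an unknown basis.

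The mechanism is as follows. Each linear unit moves like a random walk with steps proportional to $yx$. The variance of a step along $w_*$ is $\kappa$ times its variance in any orthogonal direction. This excess is invisible in one unit. Summed over $N\gg d$ units, it becomes a spike in the Gram matrix of the layer. That Gram matrix preconditions the update of the next layer, so depth performs repeated squaring.

The result has limits. The polynomial widths have very large degree, and the tanh layer starts in its saturated range. The hyperparameters depend on the link, though not on $w_*$. We make no claim about learning with bounded depth or about links with $\kappa\le1$.

## 2 Related works

**Over-parametrization:** Arnaboldi et al. (2023) find that width speeds up one-pass SGD on a quadratic teacher by at most a constant factor. Bocchi et al. (2026) also study escape times in over-parametrized quadratic networks. For tensor PCA, Ding et al. (2025) save samples with a matrix parametrization and normalized updates. The fact that extra linear layers act as a preconditioner is due to Arora et al. (2018). In their work the preconditioner is built by the mean gradient, while ours is built by sampling noise.

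**Beyond the information exponent:** Spectral methods with transformed labels, of which $\sum_ty_t^2x_tx_t^\top$ is an example, can succeed with $\tilde O(d)$ samples (Mondelli and Montanari, 2018; Chen and Meka, 2020; Damian et al., 2024). Gradient methods obtain such transformations by reusing data (Dandi et al., 2024; Lee et al., 2024; Arnaboldi et al., 2024) or by changing the loss (Joshi et al., 2024). Tsiolis et al. (2025) obtain them by updating two layers in turn on the same sample. Kovačević et al. (2026) separate full-batch gradient descent from one-pass SGD for quadratic-type links. Networks with specially wired weights can emulate arbitrary learning algorithms under SGD (Abbe and Sandon, 2020). The invariance hypothesis of the leap conjecture is there to exclude them.

**Gradient noise:** Ziyin et al. (2024) study how SGD noise shapes the weights of factorized models. Lemma 1 below is a uniform version of the shattered-gradient effect described by Balduzzi et al. (2017).

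## 3 Preliminaries

**Notations and assumptions:** We allow a teacher with a fixed number $r$ of directions:
$$y=g(z)+\xi,\qquad z=\Theta^\top x,\qquad \Theta^\top\Theta=I_r .$$
Here $\xi$ is independent centered Gaussian noise, possibly zero. We assume:

- **(C1)** The link $g$ is fixed and grows at most polynomially, and $\mathbb Ey^2=1$.
- **(C2)** $\mathbb E[y^2zz^\top]=\kappa I_r$ for some $\kappa>1$.

The normalization in (C1) only fixes the step size. By (C2),
$$\Sigma:=\mathbb E[y^2xx^\top]=I+(\kappa-1)\Theta\Theta^\top .$$

Let $\Pi^\perp=I-\Theta\Theta^\top$ and $\sigma=\tanh$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ are the operator, Frobenius and Schatten norms. For a random matrix, $\|X\|_{L_p}=(\mathbb E\|X\|_p^p)^{1/p}$. Constants $C,c$ may depend on the teacher but not on $d$ or $\Theta$. Throughout, $d$ is sufficiently large.

**Metric of the progress:** Let $V_\ell=W_\ell\cdots W_1\in\mathbb R^{N\times d}$. For $r=1$, the aggregate projection of layer $\ell$ is $\|V_\ell w_*\|$. Following Wang and Abernethy (2021), we measure the distance to the teacher up to a mixing of the units:
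$$\operatorname{dist}(V,\Theta)=\min_{\Omega\in\mathbb R^{N\times r}:\ \Omega^\top\Omega=I_r}\Big\|\frac{\sqrt r\,V}{\|V\|_F}-\Omega\Theta^\top\Big\|_F\in[0,\sqrt{2r}].$$

**Initialization and training:** Let $L_*$ be the smallest $L$ with $\kappa^{(2^L-1)/5}\ge d^2$, so that $L_*=\log_2\log d+O(1)$. For $1\le L\le L_*$ and a large constant $C_0$, set
$$n=2^L\lceil d\log^{C_0}d\rceil,\qquad \gamma=\sqrt{24/n}.$$
Define polynomials in $\lambda$ by $m_0^t=m_\ell^0=1$ and
$$s_\ell^t=\sum_{i=0}^{\ell-1}m_i^t,\qquad m_\ell^{t+1}=m_\ell^t+\gamma^2\lambda\,(s_\ell^t)^2. \tag{3}$$
Write $m=m_L^n$ and $\Lambda^2=r\,m(\kappa)+(d-r)\,m(1)$. With $A=150(1+\log_\kappa72)$, set
$$N=\lceil d^{4A}\rceil,\quad \rho=N^3,\quad B=\rho\Lambda d^{1/10},\quad K=\lceil B^7\rceil,\quad \nu=\frac2{3B},\quad Z=K^{-2}\rho\sqrt{K\nu N}.$$
The minimality of $L_*$ gives $2^L\le21\log_\kappa d$, and hence
$$(72\kappa)^{2^L}\le d^{A/7}. \tag{4}$$
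With Lemma 3 below, this yields $\Lambda d^2\le N$ and $K=d^{O(A)}$.

The initial parameters are independent:

- $W_1$ is a uniformly random matrix with orthonormal columns, and $W_2,\dots,W_L$ are uniformly random orthogonal matrices.
- Row $j$ of $U$ is $\rho u_j$, where $u_j\sim\mathcal N(0,I_N)$.
- $b_j$ is uniform on $[-B,B]$, and $a_j=K^{-2}\hat a_j$, where $\hat a_j\sim\mathcal N(0,1)$.

Each step draws one fresh sample and takes a gradient step on $\frac12(y-f(x))^2$.

- **Stage one** takes $n$ steps on all parameters simultaneously. The step size is $\eta=\gamma/Z$ for each $W_\ell$. The step sizes for $U$, $b$ and $a$ are any numbers in $[0,K^{-9}]$.
- **Stage two** takes $d$ steps on $a$ alone, with step size $d^{-2/3}/K$.

Stage one can also be run with one common step size $K^{-9}$. Let $\theta^2=K^{-9}/\eta\le1$, multiply each initial $W_\ell$ by $\theta$, and multiply $U$ by $\theta^{-L}$. In the original coordinates, the step sizes are then $\eta$ for $W_\ell$ and $K^{-9}\theta^{2L}$ for $U$.

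**SGD dynamics:** SGD commutes with orthogonal changes of basis between linear layers. We may therefore assume that $V_\ell=W_\ell\cdots W_1V_0$, where $V_0\in\mathbb R^{N\times d}$ is fixed, $V_0^\top V_0=I$, and every $W_\ell$ starts at $I_N$. This changes neither $V_L$ nor any Gram matrix $V_\ell^\top V_\ell$.

Let $F_t(h)=a^\top\sigma(Uh+b)$ with the parameters at time $t$. Set
$$e_t=y_t-F_t(V_L^tx_t),\qquad q_t=\nabla F_t(V_L^tx_t)/Z .$$
Backpropagation reads
$$\delta_L^t=q_t,\qquad \delta_{\ell-1}^t=(W_\ell^t)^\top\delta_\ell^t,\qquad W_\ell^{t+1}=W_\ell^t+\gamma e_t\,\delta_\ell^t\,(V_{\ell-1}^tx_t)^\top. \tag{5}$$
We will show that (5) is close to the decoupled dynamics
$$V_\ell^{t+1}\approx V_\ell^t+\gamma y_t\,q_t\,x_t^\top S_\ell^t ,$$
where $M_0^t=M_\ell^0=I_d$ and
$$S_\ell^t=\sum_{i=0}^{\ell-1}M_i^t,\qquad M_\ell^{t+1}=M_\ell^t+\gamma^2y_t^2\,S_\ell^tx_tx_t^\top S_\ell^t. \tag{6}$$
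The matrices in (6) depend only on the data, and $M_\ell^t$ approximates the Gram matrix of $V_\ell^t$.

## 4 Analysis

We first show that the vectors $q_t$ are nearly orthonormal. We then reduce SGD to the recursion (6) and solve that recursion.

### 4.1 Why do different samples write into different directions?

A saturated tanh layer has few active neurons on each input, and two inputs rarely activate the same ones. The next lemma draws the consequence simultaneously for all matrices in
$$\mathcal V=\{V\in\mathbb R^{N\times d}:\ V^\top V\succeq I/4,\ \|V\|_F\le\Lambda\log d\}.$$

**Lemma 1** (isotropic backpropagation). *Let $q(h)=\nabla F_0(h)/Z$. With probability $1-o(1)$ over the initialization, $\sum_j|a_j|\le1/K$ and $\max_j\|u_j\|\le2\sqrt N$, and for every $V\in\mathcal V$ and every unit vector $v$,*
$$\mathbb E_x|\langle q(Vx),v\rangle|\le\frac6{\sqrt N},\qquad \mathbb E_x\big|\|q(Vx)\|-1\big|\le\frac6{\sqrt N}.$$

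Appendix A has the proof. Uniformity is needed because the trained matrix $V_L^t$ depends on the tanh layer.

### 4.2 When do the units interact only through aggregates?

Let $\zeta=d^{-A}$. Let $P_t$ project onto the span of the columns of $V_0$ and the vectors $q_0,\dots,q_{t-1}$. Call step $t$ *regular* if
$$\|x_t\|\le d,\quad |y_t|\le d,\quad |e_t-y_t|\le\zeta,\quad \|P_tq_t\|\le\zeta,\quad \big|\|q_t\|-1\big|\le\zeta .$$
Let $\mathcal D$ be the event that $\operatorname{tr}M_L^n\le\Lambda^2\log d$ and that $\|M_\ell^n\|\le(72\kappa)^{2^\ell}\log d$ for all $\ell\le L$.

**Lemma 2** (decoupling). *Suppose that $\mathcal D$ holds, $t\le n$, and steps $0,\dots,t-1$ are regular. Then for each $\ell\le L$ there is a matrix $\bar V_\ell^t$ with*
$$(\bar V_\ell^t)^\top\bar V_\ell^t=M_\ell^t,\qquad \|V_\ell^t-\bar V_\ell^t\|\le1/d.$$
*In particular, $V_L^t\in\mathcal V$.*

This lemma is deterministic, and it is proved in Appendix B.

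### 4.3 How does depth amplify the aggregate projection?

Replacing $y_t^2x_tx_t^\top$ by its mean $\Sigma$ turns (6) into (3). The relevant values are $\lambda=\kappa$ on the teacher directions and $\lambda=1$ elsewhere.

**Lemma 3** (repeated squaring). *Let $D_\ell=2^\ell-1$. Then*
$$\kappa^{D_L/5}\le m(\kappa)/m(1)\le\kappa^{D_L}.$$
*Moreover, for $1\le\lambda\le\kappa$, $\ell\le L$ and $t\le n$, we have $m_\ell^t\le(72\lambda)^{D_\ell}$ and $(s_\ell^t)^2\le3^\ell m_\ell^t$.*

The next lemma shows that $d\,\mathrm{polylog}(d)$ samples justify this replacement.

**Lemma 4** (concentration). *If $C_0$ is large enough, then for $\ell\le L$ and $2\le p\le\log d$,*
$$\|M_\ell^n-m_\ell^n(\Sigma)\|_{L_p}\le\|m_\ell^n(\Sigma)\|_p/\log d. \tag{7}$$
*Furthermore, $\mathbb P(\mathcal D)\to1$ and*
$$\mathbb E\operatorname{tr}(\Pi^\perp M_L^n)\le3\kappa d\,m(1)+2\kappa\Lambda^2/\log^2d. \tag{8}$$

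Both lemmas are proved in Appendix C. An operator-norm estimate would not give (8), since the error could spread over $d$ directions. We therefore halve the Schatten exponent at each layer.

### 4.4 How many samples does the student need?

Once the linear layers have found the teacher, fitting the output layer is a low-dimensional problem. Appendix D proves the following.

**Lemma 5** (output layer). *Let $L=L_*$. Suppose that, with probability $1-o(1)$, stage one ends with $V_L^n\in\mathcal V$ and with each $a_j$, $b_j$ and row of $U$ within $K^{-8}$ of its initial value. Suppose also that*
$$\min_{\Omega^\top\Omega=I_r}\big\|V_L^n/\sqrt{m(\kappa)}-\Omega\Theta^\top\big\|_F\to0\quad\text{in probability}. \tag{9}$$
*Then the last iterate of stage two satisfies $\mathbb E_x(f(x)-g(\Theta^\top x))^2\to0$ in probability.*

We can now state the main result. The two stages use $n+d=O(d\log^{C_0+1}d)$ samples in total.

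**Theorem 6.** *Assume (C1) and (C2), and let $C_0$ be large enough. The following limits hold in probability as $d\to\infty$.*

*(a) For any depth $1\le L\le L_*$, we have $\|(V_1^n)^\top V_1^n-(I+24\Sigma)\|\to0$. Hence the top $r$ right singular vectors of the first layer recover the span of $\Theta$.*

*(b) If $L=L_*$, then $\operatorname{dist}(V_L^n,\Theta)\to0$, and the network after stage two satisfies*
$$\mathbb E_x\big(f(x)-g(\Theta^\top x)\big)^2\to0 .$$

*(c) If $L\le L_*-6$, then $\operatorname{dist}(V_L^n,\Theta)\to\sqrt{2r}$, its largest possible value.*

By part (a), only an $O(1/d)$ fraction of the first layer's squared norm lies along the teacher, yet the aggregate already identifies it. Parts (b) and (c) locate, within six layers, the depth at which this procedure aligns the whole representation.

**Proof.** Condition on an initialization that satisfies Lemma 1. Let $\mathcal E_t$ be the event that all steps before $t$ are regular and $V_L^s\in\mathcal V$ for all $s\le t$. It is determined by the first $t$ samples.

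*The tanh layer barely moves.* On $\mathcal E_t$, each earlier step has $\|V_L^sx_s\|\le N$ and $|e_s|\le2d$. While $\sum_j|a_j|\le2/K$, the gradient with respect to any $a_j$, $b_j$ or row of $U$ has norm at most $2d$. By induction, each of these parameters moves by at most $2dnK^{-9}\le K^{-8}$, and the bound $\sum_j|a_j|\le2/K$ persists. In particular, $|F_t|\le2/K\le\zeta$.

For $\|h\|\le N$, each of the $K$ summands of $\nabla F_t(h)$ has changed by at most $CK^{-8}\rho N^{3/2}\le K^{-7}$. Since $Z\ge K^{-2}$,
$$\|q_t-q(V_L^tx_t)\|\le K^{-4}\qquad\text{whenever }\|x_t\|\le d.$$

*All steps are regular.* The projector $P_t$ is determined by the past and has rank at most $d+n$. Apply Lemma 1 to an orthonormal basis of its range, and use Markov's inequality. On $\mathcal E_t$, step $t$ is irregular with conditional probability at most
$$\frac{12(d+n+1)}{\zeta\sqrt N}+d^{-\omega(1)}=O(nd^{-A}).$$
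On $\mathcal D$, Lemma 2 shows that $\mathcal E_t$ holds at the first irregular step. An irregular step therefore occurs with probability at most $\mathbb P(\mathcal D^c)+O(n^2d^{-A})=o(1)$. So Lemma 2 applies at $t=n$ with probability $1-o(1)$.

*Part (a).* We have $m_1^n(\Sigma)=I+24\Sigma$. Apply (7) with $\ell=1$ and $p=\log d$, for which $d^{1/p}=e$, and then apply Lemma 2.

*Part (b).* Lemma 3 gives $m(\kappa)\ge d^2m(1)$. Hence $\|m(\Sigma)\|_F\le\Lambda^2\le(r+1)m(\kappa)$. By (7) with $p=2$, and by (8),
$$\Theta^\top M_L^n\Theta/m(\kappa)\to I_r,\qquad \operatorname{tr}(\Pi^\perp M_L^n)/m(\kappa)\to0 .$$
Take $\Omega$ to be the polar factor of $\bar V_L^n\Theta$. Since $\|V_L^n-\bar V_L^n\|_F\le d^{-1/2}$, we obtain (9). This implies $\operatorname{dist}(V_L^n,\Theta)\to0$, and Lemma 5 gives the test error.

*Part (c).* Now $2^L\le\frac12\log_\kappa d$, so Lemma 3 gives $m(\kappa)\le\sqrt d\,m(1)$. Hence $\|m(\Sigma)\|_F\le C\sqrt d\,m(1)$. By (7), with probability $1-o(1)$ we have $\|M_L^n-m(\Sigma)\|_F\le\frac12\sqrt d\,m(1)$. It follows that
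$$\operatorname{tr}M_L^n\ge\tfrac12d\,m(1),\qquad \operatorname{tr}(\Theta^\top M_L^n\Theta)\le C\sqrt d\,m(1).$$
Thus $\|V_L^n\Theta\|_F/\|V_L^n\|_F\to0$, which proves the claim. ∎

### 4.5 Does the information exponent limit one-pass SGD?

Let $\mathsf h_j$ be the orthonormal Hermite polynomials. Take the noiseless teacher $g=\sum_{j\ge k}c_j\mathsf h_j$, a finite sum with $c_j\ge0$, $c_k>0$ and $\sum_j c_j^2=1$. Since $z\mathsf h_j=\sqrt{j+1}\,\mathsf h_{j+1}+\sqrt j\,\mathsf h_{j-1}$,
$$\kappa=\mathbb E[z^2g(z)^2]\ge\sum_j(2j+1)c_j^2\ge2k+1 .$$
For every finite set of degrees, Theorem 6 therefore covers an open cone of coefficient vectors. The teacher $z_1\cdots z_k$ also satisfies (C2), with $\kappa=3$. In all these examples $A\le750$. So the total running time is at most $d^{C}$ for large $d$, with one constant $C$ for all $k$.

Our network is fully connected, has polynomial size, and has rotationally invariant weight matrices at initialization. Theorem 6 thus refutes the necessity half of the leap conjecture for Gaussian inputs and every $k\ge3$. This reading of the conjecture admits linear hidden layers and a final stage that trains only the output layer. Abbe et al. (2023) use such a stage in their own positive results.

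There is no conflict with correlational query lower bounds. Those bounds let an adversary choose the error in each gradient. The actual error of SGD has a covariance that depends on $\Sigma$, and a wide layer records it.

## 5 Conclusion

Over-parametrization can change the exponent of the sample complexity of one-pass SGD, from $k-1$ to $1$. Width turns the anisotropy of the gradient noise into an aggregate projection on the teacher, and about $\log_2\log d$ layers amplify it. It remains open whether this works at moderate widths and standard initialization scales. Links with $\kappa\le1$, and teachers whose directions have unequal values of $\kappa$, also remain open.

## A Proof of Lemma 1

The bounds $\|\hat a\|_1\le K$ and $\max_j\|u_j\|\le2\sqrt N$ follow from Gaussian concentration. We also use the following uniform law.

**Fact.** *Let the functions $\psi_\theta(u,b)$ be indexed by a subset of a ball of radius $3N$ in $\mathbb R^{O(N)}$. Suppose that they have bounded sub-exponential norm and are $C\rho(1+\|u\|)^3$-Lipschitz in $\theta$. Then, with probability $1-o(1)$,*
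$$\sup_\theta\Big|\frac1K\sum_j\psi_\theta(u_j,b_j)-\mathbb E\psi_\theta\Big|\le K^{-1/3}.$$

To see this, take a $1/K$-net of size $e^{O(N\log K)}$. At each net point, Bernstein's inequality bounds the probability of a deviation $K^{-1/3}/2$ by $2e^{-cK^{1/3}}$, and $K^{1/3}\ge N^7$. Passing from the net to all $\theta$ costs $O(\rho N^{3/2}/K)$.

**Step 1: two averages.** Let $\varphi_j(h)=\sigma'(\rho\langle u_j,h\rangle+b_j)$, so that
$$q(h)=(K\nu N)^{-1/2}\sum_j\hat a_j\varphi_j(h)u_j .$$
Recall that $\int\sigma'=2$ and $\int(\sigma')^2=4/3$. Our parameters satisfy $K^{-1/3}\le\nu/(2\rho)$.

Call $h$ *admissible* if $\|h\|\le\Lambda d^{1/20}$. For such $h$, we have $|\rho\langle u_j,h\rangle|\le B/2$ except with probability $2e^{-d^{1/10}/8}$. Integrating over $b_j$ gives
$$\mathbb E\,\varphi_j(h)^2\langle u_j,v\rangle^2=\nu+O(e^{-d^c})$$
for every unit vector $v$.

For $h\ne h'$, extending the integral over $b_j$ to the whole line gives
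$$\mathbb E\,\varphi_j(h)\varphi_j(h')\le\frac1{2B}\,\mathbb E\,(\sigma'*\sigma')(\rho\langle u_j,h-h'\rangle)\le\frac{2\nu}{\rho\|h-h'\|}.$$
The last step bounds a Gaussian density by its maximum.

By the Fact, with probability $1-o(1)$, all admissible $h,h'$ satisfy
$$\Big\|\frac1{K\nu}\sum_j\varphi_j(h)^2u_ju_j^\top-I\Big\|\le\frac1N, \tag{10}$$
$$0\le\sum_j\varphi_j(h)\varphi_j(h')\le\frac{5K\nu}{2\rho}\qquad\text{if }\|h-h'\|\ge1. \tag{11}$$
Fix $(u_j,b_j)_j$ with these properties. Only $\hat a$ remains random.

**Step 2: one matrix $V$.** Fix $V\in\mathcal V$, and let $x,x'$ be independent inputs. Except with probability $d^{-\omega(1)}$, the vectors $Vx$ and $Vx'$ are admissible and at distance at least $1$. The integrands below are polynomially bounded after averaging over $\hat a$, so this exceptional event is negligible.

Let $\psi(q)$ be $|\langle q,v\rangle|$ or $|\|q\|-1|$, and put $J(\hat a)=\mathbb E_x\psi(q(Vx))$. For admissible $h$, (10) shows that $q(h)$ is centered Gaussian with covariance between $(1-1/N)I/N$ and $(1+1/N)I/N$. Therefore $\mathbb E_{\hat a}J\le4/\sqrt N$.

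Define $\Phi_{ij}=\mathbb E_x\varphi_i(Vx)\varphi_j(Vx)$. By (11),
$$\|\Phi\|_F^2=\mathbb E_{x,x'}\Big(\sum_j\varphi_j(Vx)\varphi_j(Vx')\Big)^2\le\Big(\frac{3K\nu}\rho\Big)^2 .$$
For any unit vector $w\in\mathbb R^K$, the bound $|\langle u_i,u_j\rangle|\le4N$ then gives
$$\frac1{K\nu N}\,\mathbb E_x\Big\|\sum_jw_j\varphi_j(Vx)u_j\Big\|^2\le\frac{4N\|\Phi\|_F}{K\nu N}\le\frac{12}\rho .$$
So $J$ is $\sqrt{12/\rho}$-Lipschitz in $\hat a$. By Gaussian concentration,
$$\mathbb P\big(J>5/\sqrt N\big)\le e^{-\rho/(24N)}=e^{-N^2/24}.$$

**Step 3: all matrices $V$.** Take a union bound over a $K^{-3}$-net of the pairs $(V,v)$. Its size is $e^{O(Nd\log K)}=e^{o(N^2)}$. When $\|\hat a\|_1\le K$, the map $q$ is bounded by $K^2$ and is $K^2$-Lipschitz. Passing from the net to all pairs therefore changes $J$ by at most $2/K$. ∎

## B Proof of Lemma 2

**The decoupled trajectory.** For $s<t$, let $\bar q_s$ be the unit vector in the direction of $(I-P_s)q_s$. These vectors are orthonormal and orthogonal to the columns of $V_0$. Regularity gives $\|q_s-\bar q_s\|\le3\zeta$. For $t'\le t$, define
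$$\bar V_\ell^{t'}=V_0+\gamma\sum_{s<t'}y_s\,\bar q_s\,x_s^\top S_\ell^s,\qquad S_0^s=0 .$$
Orthogonality and (6) imply
$$(\bar V_\ell^s)^\top\bar V_\ell^{t'}=M_\ell^s\qquad(s\le t'). \tag{12}$$
Since $S_\ell^s-S_{\ell-1}^s=M_{\ell-1}^s$, it follows that
$$\bar V_\ell^{t'}=\bar W_\ell^{t'}\bar V_{\ell-1}^{t'},\qquad \bar W_\ell^{t'}:=I+\gamma\sum_{s<t'}y_s\,\bar q_s\,(\bar V_{\ell-1}^sx_s)^\top. \tag{13}$$

**Exact matrix recursions.** Form the following matrices, with columns indexed by $s<t$:
$$G_\ell=[\delta_\ell^s],\qquad \bar Q=[\bar q_s],\qquad H_\ell=[\gamma e_sV_\ell^sx_s],\qquad \bar H_\ell=[\gamma y_s\bar V_\ell^sx_s].$$
Let $\mathcal T$ keep the strictly upper triangular part of a matrix. By (5) and (13),
$$G_{\ell-1}=G_\ell+H_{\ell-1}\,\mathcal T(G_\ell^\top G_\ell), \tag{14}$$
$$H_\ell=H_{\ell-1}+G_\ell\,\mathcal T(H_{\ell-1}^\top H_{\ell-1}),\qquad \bar H_\ell=\bar H_{\ell-1}+\bar Q\,\mathcal T(\bar H_{\ell-1}^\top\bar H_{\ell-1}). \tag{15}$$
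A dyadic decomposition writes $\mathcal T(Y)$ as a sum of at most $\tau=\lceil\log_2n\rceil$ matrices. Each consists of submatrices of $Y$ on disjoint rows and columns. Hence $\|\mathcal T(Y)\|\le\tau\|Y\|$.

Put $X=[\gamma y_sx_s]$ and $X_\ell=[\gamma y_sS_\ell^sx_s]$. Then
$$\bar H_\ell=V_0X+\bar Q\,\mathcal T(X_\ell^\top X),\qquad XX^\top\preceq M_1^n,\qquad X_\ell X_\ell^\top\preceq M_\ell^n .$$
On $\mathcal D$ we therefore have
$$\|\bar H_\ell\|+1\le R_\ell:=(72\kappa)^{2^\ell}\log^3d .$$

Let $\Gamma=\prod_{\ell=0}^{L-1}4\tau R_\ell^2$ and $\epsilon=5n\zeta$. By (4), $\Gamma\le d^{2A/7+o(1)}$, so
$$L\Gamma^3\epsilon\le1/d. \tag{16}$$

**Propagation of errors.** Write $\beta_\ell=\|G_\ell-\bar Q\|$ and $\chi_\ell=\|H_\ell-\bar H_\ell\|$. Regularity gives $\beta_L\le\epsilon$ and $\chi_0\le\epsilon$. We prove $\beta_\ell\le\Gamma\epsilon$ and $\chi_\ell\le\Gamma^2\epsilon$ by induction on the number of columns.

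The last row of $\mathcal T(\cdot)$ vanishes, so (14) does not involve the last column of $H_{\ell-1}$. By the induction hypothesis, the other columns form a matrix of norm at most $R_{\ell-1}$. Also, $\mathcal T(I)=0$, and $\|G_\ell^\top G_\ell-I\|\le3\beta_\ell$ when $\beta_\ell\le1$. Going down the layers,
$$\beta_{\ell-1}\le4\tau R_{\ell-1}\beta_\ell ,$$
which gives $\beta_\ell\le\Gamma\epsilon$. Going up the layers, (15) gives
$$\chi_\ell\le\chi_{\ell-1}+\tau R_{\ell-1}^2\beta_\ell+2\tau R_{\ell-1}\chi_{\ell-1}\le4\tau R_{\ell-1}^2\max(\chi_{\ell-1},\Gamma\epsilon),$$
provided that $\chi_{\ell-1}\le1$. By (16), this proviso holds at every layer, and $\chi_\ell\le\Gamma^2\epsilon$. This completes the induction.

Finally, $W_\ell^t=I+G_\ell H_{\ell-1}^\top$ and $\bar W_\ell^t=I+\bar Q\bar H_{\ell-1}^\top$ both have norm at most $3R_{\ell-1}$. They differ by at most $2R_{\ell-1}\Gamma^2\epsilon$. Telescoping the products gives
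$$\|V_\ell^t-\bar V_\ell^t\|\le L\Gamma^3\epsilon\le1/d .$$
Since $I\preceq M_L^t\preceq M_L^n$, (12) and the event $\mathcal D$ give $V_L^t\in\mathcal V$. ∎

## C Proof of Lemma 3 and Lemma 4

**Proof of Lemma 3.** By induction, $m_\ell^t$ has nonnegative coefficients and degree at most $D_\ell$, and it is nondecreasing in $t$. This gives $m(\kappa)\le\kappa^{D_L}m(1)$.

For $\lambda\ge1/24$, we have $s_1^n=1$ and
$$s_{\ell+1}^n\le s_\ell^n+1+24\lambda(s_\ell^n)^2\le72\lambda(s_\ell^n)^2 .$$
Therefore $m_\ell^n\le s_{\ell+1}^n\le(72\lambda)^{D_\ell}$.

For a lower bound, let $t_\ell=n(1-2^{-\ell})$. Summing (3) between $t_{\ell-1}$ and $t_\ell$ gives
$$m_\ell^{t_\ell}\ge24\lambda\,2^{-\ell}\big(m_{\ell-1}^{t_{\ell-1}}\big)^2 .$$
By induction, $m_\ell^{t_\ell}\ge2^\ell(6\lambda)^{D_\ell}$.

Thus $m(1)\ge6^{D_L}$ and $m(1/24)\le3^{D_L}$. Because the coefficients are nonnegative, $\log m$ is convex in $\log\lambda$. Hence
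$$\frac{\log m(\kappa)-\log m(1)}{\log\kappa}\ge\frac{D_L\log2}{\log24}\ge\frac{D_L}5 .$$

We prove $(s_\ell^t)^2\le3^\ell m_\ell^t$ by induction on $\ell$. The claim for the lower layers gives $s_\ell^{t+1}\le(1+\gamma^2\lambda3^{\ell-1})s_\ell^t$. Since $\gamma^2\kappa3^L\le1$,
$$(s_\ell^{t+1})^2-(s_\ell^t)^2\le3^\ell\gamma^2\lambda(s_\ell^t)^2=3^\ell(m_\ell^{t+1}-m_\ell^t).$$
Sum over $t$, and use $(s_\ell^0)^2=\ell^2\le3^\ell$. ∎

**Proof of Lemma 4.** We use the noncommutative Burkholder–Rosenthal inequality of Junge and Xu (2003), with the order of the constant from Randrianantoanina (2007). For symmetric matrix martingale differences $Y_s$ and $p\ge2$, it states that
$$\Big\|\sum_sY_s\Big\|_{L_p}\le Cp\bigg(\Big\|\sum_s\mathbb E_sY_s^2\Big\|_{L_{p/2}}^{1/2}+\Big(\sum_s\|Y_s\|_{L_p}^p\Big)^{1/p}\bigg). \tag{17}$$
Here $\mathbb E_s$ conditions on the past, and $C$ is absolute.

Write $\bar M_\ell^t=m_\ell^t(\Sigma)$, $\bar S_\ell^t=s_\ell^t(\Sigma)$ and $\varepsilon_\ell=(13\kappa)^{\ell-L}/\log d$. We prove the following strengthening of (7) by induction on $\ell$:
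$$\|M_\ell^t-\bar M_\ell^t\|_{L_p}\le\varepsilon_\ell\|\bar M_\ell^t\|_p\qquad\text{for all }t\le n,\ \ 2\le p\le2^{L-\ell}\log d. \tag{18}$$
The case $\ell=0$ is trivial. Fix $\ell\ge1$ and drop this subscript from the matrices. The hypothesis at exponent $2p$ gives
$$\|S^s-\bar S^s\|_{L_{2p}}\le2\varepsilon_{\ell-1}\|\bar S^s\|_{2p},\qquad \|S^s\|_{L_{2p}}\le2\|\bar S^s\|_{2p}. \tag{19}$$
Decompose
$$M^t-\bar M^t=\gamma^2\sum_{s<t}\big(S^s\Sigma S^s-\bar S^s\Sigma\bar S^s\big)+\sum_{s<t}Y_s,\qquad Y_s=\gamma^2S^s(y_s^2x_sx_s^\top-\Sigma)S^s .$$

*The first sum.* The matrix $\Sigma$ has only two distinct eigenvalues, both at least $1$. So (3) gives
$$\gamma^2\sum_{s<t}\|\bar S^s\|_{2p}^2\le r^{1/p}m_\ell^t(\kappa)+(d-r)^{1/p}m_\ell^t(1)\le2\|\bar M^t\|_p .$$
By Hölder's inequality and (19), the first sum has $L_p$ norm at most $12\kappa\varepsilon_{\ell-1}\|\bar M^t\|_p$.

*The martingale.* By (C1), $(\mathbb E|y|^p)^{1/p}\le p^C$ for $p\ge2$. Hölder's inequality and Gaussian moment bounds give
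$$\mathbb E_sY_s^2\preceq C\gamma^4\|S^s\|_F^2(S^s)^2,\qquad \big(\mathbb E_s\|Y_s\|_p^p\big)^{1/p}\le p^C\gamma^2\|S^s\|_F^2 .$$
Every $d\times d$ matrix satisfies $\|S\|_F^2\le d^{1-1/p}\|S\|_{2p}^2$ and $\|S\|_p^2\le d^{1/p}\|S\|_{2p}^2$. Substituting into (17),
$$\Big\|\sum_{s<t}Y_s\Big\|_{L_p}\le p^C\gamma^2\big(\sqrt{nd}+n^{1/p}d^{1-1/p}\big)\max_{s<t}\|S^s\|_{L_{2p}}^2\le p^{C'}3^L\sqrt{d/n}\;\|\bar M^t\|_p .$$
The last step uses $n\ge d$, (19) and Lemma 3. The quantities $p$, $3^L$ and $1/\varepsilon_0$ are bounded by fixed powers of $\log d$. So for large $C_0$, the right side is at most $\varepsilon_0\|\bar M^t\|_p$. Adding the two estimates proves (18).

*Consequences.* Summing (18) over the layers below $L$, at $p=2$, gives $\|S_L^s-\bar S_L^s\|_{L_2}\le\|\bar S_L^s\|_F/\log d$. By (3),
$$\gamma^2\sum_{s<n}\|\bar S_L^s\|_F^2\le\Lambda^2,\qquad \gamma^2\sum_{s<n}\|\bar S_L^s\Pi^\perp\|_F^2\le d\,m(1).$$
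Hence
$$\mathbb E\operatorname{tr}(\Pi^\perp M_L^n)\le d+\kappa\gamma^2\sum_{s<n}\mathbb E\|S_L^s\Pi^\perp\|_F^2\le d+2\kappa d\,m(1)+\frac{2\kappa\Lambda^2}{\log^2d},$$
which gives (8). The same computation without $\Pi^\perp$ gives $\mathbb E\operatorname{tr}M_L^n\le C\Lambda^2$.

At $p=\log d$, (18) gives $\|M_\ell^n\|_{L_p}\le2e\,m_\ell^n(\kappa)$. Markov's inequality, Lemma 3 and a union bound over the $L$ layers now yield $\mathbb P(\mathcal D)\to1$. ∎

## D Proof of Lemma 5

**A dense class of targets.** For a compactly supported Lipschitz function $\psi$ on $\mathbb R^r\times\mathbb R$, define
$$g_\psi(z)=\mathbb E_{w\sim\mathcal N(0,I_r)}\int\psi(w,s)\,\operatorname{sign}(\langle w,z\rangle+s)\,ds .$$
These functions form a dense subspace of Gaussian $L^2$. Indeed, suppose that $\phi$ is orthogonal to all of them. Then $\mathbb E[\phi(z)\operatorname{sign}(\langle w,z\rangle+s)]=0$ for almost every $(w,s)$, and by continuity for all $w\ne0$ and all $s$. So the signed measure with density $\phi$ relative to the Gaussian has total mass zero and vanishes on half-spaces. Its Fourier transform vanishes, and thus $\phi=0$.

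Fix $\varepsilon>0$, and choose $\psi$, independently of $d$, with $\mathbb E(g_\psi-g)^2\le\varepsilon$. Constants below may depend on $\psi$.

**A good output layer exists.** Write $V_L^n/\sqrt{m(\kappa)}=\Omega\Theta^\top+\Delta$, where $\Omega$ attains the minimum in (9). Let $\mu=\rho\sqrt{m(\kappa)}$ and $\beta=B/\mu$. Then $d^{1/10}\le\beta\le Cd^{1/10}$. Define
$$a_j^*=\frac{2\beta}K\,\psi(\Omega^\top u_j,\,b_j/\mu),\qquad\text{so that}\qquad \|a^*\|^2\le\frac{Cd^{1/5}}K .$$
Let $f^*$ be the network with the trained hidden layers and output weights $a^*$.

Consider an input with $\|x\|\le d$, so that $\|V_L^nx\|\le N$. Restoring $U$ and $b$ to their initial values changes $f^*(x)$ by $O(\beta NK^{-8})$. Next, apply the Fact of Appendix A to the functions
$$\psi(\Omega^\top u,b/\mu)\,\sigma(\rho\langle u,h\rangle+b),$$
indexed by $(\Omega,h)$. The Fact is uniform in this index, so the dependence of $\Omega$ on the $u_j$ causes no difficulty. Since $b_j/\mu$ is uniform on $[-\beta,\beta]$, we obtain
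$$f^*(x)=\mathbb E_u\int\psi(\Omega^\top u,s)\,\sigma\big(\mu(\langle u,\Omega z+\Delta x\rangle+s)\big)\,ds+o(1).$$
Replacing $\sigma(\mu\,\cdot)$ by the sign function costs $O(1/\mu)$. Deleting $\Delta x$ then costs at most $2\|\psi\|_\infty\|\Delta x\|$. What remains is $g_\psi(z)$.

Inputs with $\|x\|>d$ contribute $o(1)$ to the mean square error, because $|f^*|\le C\beta$. Therefore
$$\mathbb E_x(f^*-g_\psi)^2\le C\|\Delta\|_F^2+o(1). \tag{20}$$

**SGD finds it.** Condition on stage one. Let $\mathcal R(a)=\frac12\mathbb E(y-f(x))^2$ and $\eta_2=d^{-2/3}/K$, and let $a^0,\dots,a^d$ be the iterates of stage two. The feature vector has squared norm at most $K$. So the stochastic gradient has second moment at most $2K\mathcal R(a)$, and $\mathcal R$ is convex and $K$-smooth. By convexity,
$$\mathbb E_t\|a^{t+1}-a^*\|^2\le\|a^t-a^*\|^2-2\eta_2\big(\mathcal R(a^t)-\mathcal R(a^*)\big)+2\eta_2^2K\,\mathcal R(a^t).$$
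Summing over $t<d$ and using $\|a^0\|\le2/K$ gives
$$(1-d^{-2/3})\min_{t<d}\mathbb E\mathcal R(a^t)\le\mathcal R(a^*)+Cd^{-2/15}.$$
Smoothness gives $\mathbb E\mathcal R(a^{t+1})\le(1+d^{-4/3})\,\mathbb E\mathcal R(a^t)$. Hence
$$\mathbb E\mathcal R(a^d)\le(1+o(1))\,\mathcal R(a^*)+o(1).$$

Finally, $2\mathcal R=\mathbb E\xi^2+\mathbb E_x(f-g)^2$. By (9) and (20), with probability $1-o(1)$ over stage one, the conditional mean of $\mathbb E_x(f-g)^2$ at the last iterate is at most $\varepsilon+o(1)$. Since $\varepsilon$ was arbitrary, Markov's inequality completes the proof. ∎
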